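\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\GW}{\mathrm{GW}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title[Limits of least squares inference from Harris paths]{Limits of least squares inference for conditioned Galton-Watson trees from their Harris paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scale $\sigma^{-1}$ of conditioned Galton-Watson trees can be estimated by fitting their Harris paths to the mean Brownian excursion. We determine how far this method can be improved for $N$ trees with $n$ nodes. Among all sums of arbitrary functions of single values of the paths, the minimax relative quadratic risk is asymptotic to $(2\log 2+\pi/4-2)/(N\log n)$, and a weighted least squares fit attains it. This holds for $N=n^{o(1)}$, including $N=1$, over classes of critical laws with a bounded exponential moment and masses at $0$ and $1$ bounded below that contain an interval of linear-fractional laws. For linear-fractional laws and every $N$, we also find the minimax rate of all estimators that use only the superposition of the paths. It has three regimes, and barely improves between $N=n^{1/2}$ and $N=n^{3/2}$.
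\end{abstract}

\maketitle

\section{Introduction}

A convenient way to analyze tree-structured data is to code each tree by a curve and to apply the tools of functional data analysis \cite{Shen}. The simplest of these tools average over the curves at each time. In this paper we measure how much information such averaging retains when the trees are conditioned Galton-Watson trees.

Let $H$ be the Harris path of a critical Galton-Watson tree with offspring variance $\sigma^2$, conditioned on having $n$ nodes. By Aldous' theorem \cite{Aldous}, $H(2n\,\cdot)/\sqrt n$ converges in law to $2\sigma^{-1}$ times a Brownian excursion. Bharath et al.\ \cite{Bharath} used this limit to estimate the scale from the height of a uniform node in each tree of a forest. Aza\"{\i}s, Genadot and Henry \cite{AGH} fitted the whole path to the mean excursion by least squares, which lowers the limiting relative variance per tree from $0.273$ to $0.069$. They regard a forest as necessary for consistency along this route \cite[Remark 3.2]{AGH}, and a principal component analysis leads them to suggest that their functional is among the best \cite[Subsection 3.2]{AGH}. They also prove that the empirical variance of the numbers of children is consistent from one tree. We know of no lower bound that explains this gap.

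The least squares estimator is \emph{additive}: it has the form $\sum_{i,k}f_i(k,H^i(k))$, where $H^1,\dots,H^N$ are the observed paths. Our first result identifies the best additive estimator, with no restriction on the functions $f_i$. If $\log N=o(\log n)$, then
\begin{equation}\label{eq:intro}
\inf_{F\text{ additive}}\ \sup_\mu\ \E(\sigma F-1)^2\sim\frac{\kappa}{N\log n},
\qquad \kappa=2\log2+\frac\pi4-2=0.1716\ldots
\end{equation}
Here $\mu$ ranges over critical laws with a bounded exponential moment and with $\mu(0),\mu(1)$ bounded below, the bounds being loose enough to admit an interval of linear-fractional laws. The optimum is reached by reweighting the least squares criterion of \cite{AGH}. Thus a linear functional of one Harris path can be consistent, and the risk in \cite{AGH} can be divided by a factor of order $\log n$. No additive estimator gains more, and this lower bound holds for every $N$.

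Our second result allows arbitrary estimators but restricts the data. We call an estimator \emph{pooled} if it depends only on the number of paths through each point $(k,x)$. Any function of the mean path, of pointwise quantiles or of pointwise variances is pooled. For linear-fractional laws with parameter in a compact interval, we show that the optimal error of pooled estimators is of order $\Phi^{-1/2}$ in probability, where
\begin{equation}\label{eq:regimes}
\Phi\asymp
\begin{cases}
Nn&\text{if } N\le \sqrt n,\\
n^{3/2}\sqrt{\log(e+N/\sqrt n)}&\text{if }\sqrt n\le N\le n^{3/2}/\sqrt{\log n},\\
N\log n&\text{if }N\ge n^{3/2}/\sqrt{\log n}.
\end{cases}
\end{equation}
The complete data carry Fisher information of order $Nn$. So pooling costs nothing in rate up to $\sqrt n$ trees. Across the second regime, the forest grows by a factor close to $n$ while the error falls only by a factor of order $(\log n)^{1/4}$. When $N\gg n^{3/2}/\sqrt{\log n}$, the minimax relative quadratic risk is asymptotic to $1/(6N\log n)$.

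The closest work on the second question concerns aggregate data from Markov chains \cite{KLV,LM,BS}, and our estimating equations are of the conditional least squares type used there. Those papers treat a fixed finite state space. Here the state space grows, and the regimes in \eqref{eq:regimes} reflect how much of it the paths fill. For \eqref{eq:intro}, the lower bound uses Barankin's method \cite{Barankin} on top of a martingale decomposition. The upper bound uses logarithmic averaging, as in the almost sure central limit theorem \cite{Brosamler}.

Section \ref{s:gw} gathers estimates on Harris paths. Section \ref{s:est} defines the estimators and computes $\kappa$. The main results are stated and proved in Section \ref{s:main}.

\section{Conditioned Galton-Watson trees}\label{s:gw}

\subsection{Definitions}

We write $\GW_n(\mu)$ for the law of an ordered Galton-Watson tree with offspring law $\mu$ conditioned on having $n\ge2$ nodes. The law $\mu$ always has mean $1$, and $\sigma^2$ is its variance. The Harris path satisfies $H(0)=H(2n)=0$, and for $0<k<2n$, $H(k)$ is one plus the depth of the $k$th node met on the contour of the tree. This coding is a bijection onto the paths with steps $v_k=H(k)-H(k-1)\in\{-1,1\}$ that are positive between their endpoints.

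Let $\mathcal M_K$ be the set of critical laws such that
\[
\mu(0)\wedge\mu(1)\ge 1/K,\qquad \sum_j e^{j/K}\mu(j)\le K.
\]
For $0<q<1$, put $p=1-q$ and $r=q/p$. The critical linear-fractional law is
\[
\mu_q(0)=q,\qquad \mu_q(j)=p^2q^{j-1}\quad(j\ge1),
\]
and its variance is $\sigma_q^2=2r$. The value $q=1/2$ gives uniform ordered trees. We fix a compact interval $I\subset(0,1)$ with nonempty interior. For $K$ large, $\mathcal M_K$ contains $\{\mu_q:q\in I\}$.

Positive constants $c,C$ depend only on $I$ or $K$ unless other parameters have been fixed, and may change from line to line. We use the local limit theorem with remainder $O(1/n)$ for the point probabilities of a sum of $n$ terms \cite[Chapter VII]{Petrov}. Its Fourier proof is uniform over laws with a bounded exponential moment and with two consecutive masses bounded below.

\subsection{Harris paths of linear-fractional trees}\label{ss:lf}

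In this subsection $\mu=\mu_q$, and all estimates are uniform in $q\in I$. We write $f=O_1(\varepsilon)$ when $|f|+|\partial_qf|\le C\varepsilon$.

A tree with $n$ nodes and $\ell$ leaves has unconditioned probability $q^{2\ell-1}p^{2n-2\ell}$, and its path changes direction $2\ell-1$ times. Hence $H$ is a walk that starts upward and reverses its direction with probability $q$ at each step, conditioned on first returning to $0$ at time $2n$. In particular, $(H(k),v_k)$ is an inhomogeneous Markov chain.

A \emph{site} is a pair $z=(k,x)$ with $1\le x\le k\wedge(2n-k)$ and $k-x$ even. We attach to it
\[
m=2n-k,\qquad \theta=\theta_k=\Big(\frac1k+\frac1m\Big)^{-1},\qquad \delta=\frac1x+\frac x\theta .
\]
Note that $1/\theta\le\delta^2$ and $\sum_k1/\theta_k=2\log n+O(1)$. Put $P_q(z,v)=\prob_q(H(k)=x,v_k=v)$ and $P_q(z)=P_q(z,+)+P_q(z,-)$.

Let $\alpha_v(k,x)$ be the probability that the unconditioned walk is positive on $[1,k]$ and is at $x$ at time $k$, with last step $v$. Reversing the second part of the path gives
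\begin{equation}\label{eq:split}
\prob_q(H(k)=x,v_k=v,v_{k+1}=v')=\alpha_v(k,x)\,M_{vv'}\,\alpha_{-v'}(m,x)/Z_n ,
\end{equation}
where $M_{vv}=p$, $M_{v,-v}=q$ and $Z_n=p\,\alpha_-(2n-1,1)$.

In the unconditioned walk, the numbers $\eta_i$ of down steps between successive up steps are i.i.d., with $\prob(\eta_i=0)=p$ and $\prob(\eta_i=j)=q^2p^{j-1}$ for $j\geq1$. They have mean $1$ and variance $2/r$. Put $Q(u,x)=\prob(\eta_1+\dots+\eta_u=u-x)$. With $u=(k+x)/2$, the ballot theorem \cite[Section 6.1]{PitmanCSP} gives
\begin{equation}\label{eq:ballot}
a(k,x):=p\alpha_+(k,x)+q\alpha_-(k,x)=\alpha_+(k+1,x+1)=\frac xu\,Q(u,x).
\end{equation}
Consequently, for $x\ge2$,
\begin{equation}\label{eq:gamma}
\gamma(k,x):=\frac{p\alpha_+(k,x)}{a(k,x)}=\Big(1-\frac1x\Big)\frac u{u-1}\,\frac{p\,Q(u-1,x-1)}{Q(u,x)} .
\end{equation}

\begin{lemma}\label{lem:Q}
There is $t_0>0$ such that the following holds for $1\le x\le u$ and $k=2u-x$.
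\begin{enumerate}
\item[(i)] We have $c\,e^{-Cx^2/u}\le\sqrt u\,Q(u,x)\le Ce^{-cx^2/u}$. If $u\to\infty$ and $x=O(\sqrt u)$, then $Q(u,x)\sim\sqrt{r/(4\pi u)}\,e^{-rx^2/(4u)}$.
\item[(ii)] We have $|\partial_q\log Q(u,x)|\le C(1+x^2/u)$.
\item[(iii)] If $2\le x<u$, then $(x-1)/(u-1)\le\gamma(k,x)\le1-1/x$. If $2\le x\le t_0u$, then $c\le\gamma(k,x)\le1-c$ and
\[
\gamma(k,x)=p-\frac px+\frac{qx}k+O_1\Big(\frac1k+\frac{x^2}{k^2}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\le u/2$, tilt the law of $\eta_1$ exponentially so that its mean is $1-x/u$. The local limit theorem for the tilted laws gives $Q(u,x)\asymp u^{-1/2}e^{-u\Lambda}$, where the Cram\'er rate satisfies $\Lambda\asymp x^2/u^2$. For $x>u/2$, we have $e^{-Cu}\le Q(u,x)\le e^{-cu}$, by keeping one configuration and by Chernoff's bound. The equivalent in (i) is the local limit theorem itself.

Suppose that $d=u-x\ge1$. Let $J$ be the number of nonzero terms among $\eta_1,\dots,\eta_u$, conditionally on their sum being $d$. Then $1\le J\le d$, and $\prob(J=j)$ is proportional to the $j$th term of
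\begin{equation}\label{eq:Qsum}
Q(u,x)=p^{u+d}\sum_j\binom uj\binom{d-1}{j-1}r^{2j}.
\end{equation}
Generating polynomials of hypergeometric laws have only real zeros \cite{VM}, so $J$ is distributed as a sum of at most $u$ independent Bernoulli variables. Its first three cumulants are therefore at most $u$ in absolute value. The $q$-derivative of a cumulant is $2/(pq)$ times the next one. Hence $\E J$ and $\Var J$ are $O_1(u)$.

The ratio of consecutive terms in \eqref{eq:Qsum} yields $\E[J(J-1)]=r^2\E[(u-J)(d-J)]$. With $y=\E J/u$ and $t=x/u$, this reads
\[
y^2-r^2(1-y)(1-t-y)=\frac{\E J+(r^2-1)\Var J}{u^2}=O_1(1/u).
\]
The left side vanishes at $(y,t)=(q,0)$, where its partial derivatives in $y$ and $t$ are $2r$ and $rq$. Its $y$-derivative is at least $2\wedge r^2$ on $[0,1-t]$. Since $1/u\le t$, the implicit function theorem applies for $t\le t_0$ with $t_0$ small. It expresses $y$ as a smooth function of $q$, $t$ and the right side, and gives
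\begin{equation}\label{eq:y}
y=q(1-t/2)+O_1(t^2+1/u).
\end{equation}

By \eqref{eq:Qsum}, $\partial_q\log Q=\frac{2u}{pq}\big(y-q(1-t/2)\big)$. This proves (ii) for $t\le t_0$. For $t>t_0$ the bound $O(u)$ suffices, and it also holds for $Q(u,u)=p^u$. Finally, the last fraction in \eqref{eq:gamma} is the conditional probability that $\eta_1=0$, which is $1-y$. So (iii) follows from $1\le J\le d$ and \eqref{eq:y}, after decreasing $t_0$ if needed.
\end{proof}

Let $\chi(y)=\sqrt{2/\pi}\,y^2e^{-y^2/2}$ be the density of the norm of a standard Gaussian vector in dimension $3$.

\begin{lemma}\label{lem:marg}
For all sites and all $q,q'\in I$,
\begin{gather}
c\,x^2\theta^{-3/2}e^{-Cx^2/\theta}\le P_q(z)\le Cx^2\theta^{-3/2}e^{-cx^2/\theta},\label{eq:gauss}\\
P_{q'}(z)\le CP_q(z)\,e^{C|q-q'|x^2/\theta}.\label{eq:ratio}
\end{gather}
If $\theta\to\infty$ and $y=x\sqrt{r/\theta}$ stays in a compact subset of $(0,\infty)$, then
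\begin{equation}\label{eq:llt}
P_q(z)\sim2\sqrt{r/\theta}\,\chi(y).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ballot}, $Z_n=Q(n,1)/(rn)\sim(4\pi r)^{-1/2}n^{-3/2}$. By \eqref{eq:split}, $P_q(z)\asymp a(k,x)a(m,x)/Z_n$. Since $km=2n\theta$, the bounds follow from Lemma \ref{lem:Q}(i) and (ii). In the last regime, $\gamma(k,x)$ and $\gamma(m,x)$ tend to $p$, so $\alpha_\pm\sim a$ and $P_q(z)\sim2a(k,x)a(m,x)/Z_n$. Lemma \ref{lem:Q}(i) then gives \eqref{eq:llt}.
\end{proof}

Fix a small $\delta_0>0$, and call a site \emph{good} if $\delta\le\delta_0$. We shall use two rules for sums over sites. First, for every $c>0$,
\begin{equation}\label{eq:negl}
\sum_z\delta^3\,x^2\theta^{-3/2}e^{-cx^2/\theta}\le C\sum_k\theta_k^{-3/2}\log(2+\theta_k)=O(1).
\end{equation}
The same holds with $\delta^3$ replaced by the indicator that $z$ is not good. Powers of $1+x^2/\theta$ can be absorbed in the exponential.

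Second, suppose that $|\Gamma_n(z)|\le C\theta^{-3/2}e^{-cx^2/\theta}$, and that $\Gamma_n(z)=\theta^{-1}P_q(z)(g(y)+o(1))$ in the regime of \eqref{eq:llt}, with $g$ continuous. Then $\theta\sum_x\Gamma_n(k,x)$ is a dominated Riemann sum, which tends to $\int g\chi$ as $\theta\to\infty$. Therefore
\begin{equation}\label{eq:riemann}
\sum_z\Gamma_n(z)=\Big(2\int_0^\infty g\chi+o(1)\Big)\log n .
\end{equation}
In particular,
\begin{equation}\label{eq:six}
\sum_zP_q(z)\,\frac{x^2}{\theta^2}=\Big(\frac6r+o(1)\Big)\log n .
\end{equation}

The step out of a site is forced when $x=1$ or $x=m$. We call the other sites \emph{free}; good sites are free. At a free site, let $\pi_v=\pi^q_v(z)$ be the probability of stepping up after a step $v$. By \eqref{eq:split},
\begin{equation}\label{eq:odds}
\pi_-=1-\gamma(m,x),\qquad \logit\pi_--\logit\pi_+=2\log r,
\end{equation}
where $\logit t=\log(t/(1-t))$. Set
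\[
s_v=\pi_v(1-\pi_v),\qquad \omega_q(z)=\sum_vP_q(z,v)s_v,\qquad \zeta_v=v+\frac1x+\frac xm .
\]
Note that $s_+\asymp s_-$ by \eqref{eq:odds}, and that $\zeta_v$ does not depend on $q$.

\begin{lemma}\label{lem:trans}
At every free site, $s_v^{-1}+|\partial_q\pi_v|\le C(1+x^2/\theta)$. At good sites,
\begin{gather}
s_v=pq+O(\delta),\qquad \partial_q\pi_v=-\zeta_v+O(\delta^2),\label{eq:dpi}\\
\sum_vP_q(z,v)\,\zeta_v=P_q(z)\Big(\frac{x}{2p\theta}+O(\delta^2)\Big).\label{eq:cancel}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:odds}, it suffices to prove the first claim for $v=-$. The derivative is bounded by \eqref{eq:gamma} and Lemma \ref{lem:Q}(ii). Put $u=(m+x)/2$. Lemma \ref{lem:Q}(iii) gives $s_-\ge c$ if $x\le t_0u$, and $s_-\ge c/x\ge c\,\theta/x^2$ otherwise.

At a good site, put $g=p/x-qx/m$ and $h=-p/x+qx/k$. Lemma \ref{lem:Q}(iii) gives $\pi_-=q+g+O_1(\delta^2)$ and $\gamma(k,x)=p+h+O(\delta^2)$. The smooth map $\pi_-\mapsto\pi_+$ defined by \eqref{eq:odds} sends $q$ to $p$ and has derivative $1$ there. So $\pi_+=p+g+O_1(\delta^2)$, and \eqref{eq:dpi} follows.

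Taking $v'=+$ in \eqref{eq:split}, we get
\[
\frac{P_q(z,+)\,\pi_+}{P_q(z,-)\,\pi_-}=\frac{\gamma(k,x)}{1-\gamma(k,x)} .
\]
Thus $\log\big(P_q(z,+)/P_q(z,-)\big)=((p-q)g+h)/(pq)+O(\delta^2)$, and
\[
\E_q[v_k\mid H(k)=x]=-\frac1x+\frac x{2pk}-\frac{(p-q)x}{2pm}+O(\delta^2).
\]
Adding $1/x+x/m$ gives \eqref{eq:cancel}.
\end{proof}

\begin{remark}
The cancellation \eqref{eq:cancel} drives both lower bounds. Each transition depends on $q$ at order $1$. Once the incoming direction is averaged out, the dependence is typically of order $\theta^{-1/2}$, and the squares of these terms sum to order $\log n$.
\end{remark}

\subsection{Asymptotic behavior near the root}

We now take any $\mu\in\mathcal M_K$. Kesten's tree \cite{Kesten} has an infinite spine. Independently for each spine node, the numbers of its children to the left and to the right of the spine equal $(j,j')$ with probability $\mu(j+j'+1)$. These children start independent Galton-Watson trees. Let $H^{(1)}$ and $H^{(2)}$ be the Harris paths obtained by following the contour from the left and from the right. Let $W$ be a random walk from $0$ with step law $\mu(\cdot+1)$.

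\begin{lemma}\label{lem:kesten}
For $n\ge C$ and $1\le\ell\le n/4$, the law of $(H(k),H(2n-k))_{k\le\ell}$ under $\GW_n(\mu)$ has density at most $1+C(\ell/n+n^{-1/2})$ with respect to the law of $(H^{(1)}(k),H^{(2)}(k))_{k\le\ell}$.
\end{lemma}

\begin{proof}
Reveal the numbers of children of the first $\ell$ nodes in depth-first order and of the first $\ell$ nodes in the mirror order. This determines both pieces of path. Consider an outcome with $j\le2\ell$ revealed nodes and $x\ge1$ unrevealed children of these nodes. Let $w$ be the product of its offspring probabilities.

In Kesten's tree this outcome has probability $xw$, since the spine leaves through one of the $x$ children. A forest of $x$ independent trees has size $i$ with probability $\frac xi\prob(W_i=-x)$ \cite[Section 6.1]{PitmanCSP}. So the probability under $\GW_n(\mu)$ is
\[
xw\,\frac{n\,\prob(W_{n-j}=-x)}{(n-j)\,\prob(W_n=-1)}\le xw\Big(\frac n{n-j}\Big)^{3/2}(1+Cn^{-1/2}),
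\]
by the local limit theorem.
\end{proof}

It is known that the two sides of Kesten's tree rescale to independent Bessel processes \cite{AldousII,Duquesne}. We need a polynomial rate, which we obtain by the ladder argument of Marckert and Mokkadem \cite{MM}.

\begin{lemma}\label{lem:coupling}
Kesten's tree can be coupled with two independent three-dimensional Bessel processes $R^{(1)},R^{(2)}$ started at $0$ so that
\[
\big\|H^{(j)}(k)-\sqrt2\,\sigma^{-1}R^{(j)}(k)\big\|_{\mathbf L^2}\le Ck^{1/3},\qquad k\ge1,\ j=1,2 .
\]
\end{lemma}

\begin{proof}
The sequence of left subtrees, the sequence of right subtrees and the spine are independent. We couple each sequence with its own Brownian motion, so it suffices to treat the left side.

Write $X\preceq k^a$ if, for all $\varepsilon,D>0$, we have $\prob(|X|>k^{a+\varepsilon})=O(k^{-D})$ uniformly on $\mathcal M_K$. By Rosenthal's inequality and a union bound, centered sums $S_j$ of i.i.d.\ variables with all moments bounded in terms of $K$ satisfy
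\begin{equation}\label{eq:ros}
\max_{1\le j\le k}|S_j|/\sqrt j\preceq1 .
\end{equation}

Let $W$ be the \L ukasiewicz walk of the left subtrees, and let an underline denote a running minimum. Skorokhod's embedding \cite[Appendix I]{HH} gives $W_i=\sigma\beta(T_i)$, where $\beta$ is a Brownian motion and the increments of $T$ are i.i.d.\ with mean $1$ and all moments bounded in terms of $K$. By \eqref{eq:ros} and the Brownian modulus of continuity,
\begin{equation}\label{eq:sko}
\max_{i\le k}|W_i|\preceq k^{1/2},\qquad\sup_{t\le k}|W_{\lfloor t\rfloor}-\sigma\beta(t)|\preceq k^{1/4}.
\end{equation}

Let $\Sigma_j$ denote partial sums of i.i.d.\ variables with law $\nu(i)=\mu((i,\infty))$, whose mean is $\sigma^2/2$. By \eqref{eq:ros}, any random index $j\le k$ with $\Sigma_j\preceq k^{1/2}$ satisfies $j\preceq k^{1/2}$ and $\Sigma_j-\sigma^2j/2\preceq k^{1/4}$. We apply this twice. Number the nodes of the left subtrees $0,1,\dots$ in depth-first order.

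First, let $h_i$ be the depth of node $i$ in its own subtree. The pair $(h_i,W_i-\underline W_i)$ has the law of $(j,\Sigma_j)$, where $j$ counts the weak ascending ladder times of $W$ in $[1,i]$ and $\Sigma$ is the ladder height process, whose step law is $\nu$ \cite[Lemma 1.9 and proof of Lemma 1.10]{LeGall}.

Second, node $i$ lies in subtree number $1-\underline W_i$. That subtree is attached to the spine at the depth $j_i$ determined by $\Sigma_{j_i}<1-\underline W_i\le\Sigma_{j_i+1}$, where $\Sigma$ now counts the left children along the spine. Its step law is again $\nu$. Outside an event of probability $O(k^{-D})$, we have $\Sigma_k\ge\sigma^2k/4>1-\underline W_k$, so that $j_i<k$ for $i\le k$.

With \eqref{eq:sko} and a union bound, we obtain, simultaneously for $i\le k$,
\[
h_i-\frac2\sigma(\beta-\underline\beta)(i)\preceq k^{1/4},\qquad j_i+\frac2\sigma\underline\beta(i)\preceq k^{1/4}.
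\]
Node $i$ is first visited at time $t_i=2i+j_i-h_i+2$, and $H^{(1)}(t_i)=h_i+j_i+2$. Hence $t_i-2i\preceq k^{1/2}$ for $i\le k$, while $t_0$ and the gaps $t_{i+1}-t_i$, $i<k$, are $\preceq k^{1/4}$. Also $t_k\ge k$. Using the first $i$ with $t_i\ge k$, we find
\[
H^{(1)}(k)-\frac2\sigma(\beta-2\underline\beta)(k/2)\preceq k^{1/4}.
\]
By Pitman's theorem \cite{Pitman}, $R^{(1)}(t)=\sqrt2(\beta-2\underline\beta)(t/2)$ is a three-dimensional Bessel process. Since $H^{(1)}(k)\le k$, the exceptional event contributes $O(1)$ to the $\mathbf L^2$ norm.
\end{proof}

\section{Estimation procedure}\label{s:est}

\subsection{Additive and pooled estimators}

We observe the Harris paths $H^1,\dots,H^N$ of independent $\GW_n(\mu)$ trees. All limits are taken as $n\to\infty$, and $N=N_n\ge1$ may depend on $n$.

An estimator is \emph{additive} if it has the form
\[
F=\sum_{i=1}^N\sum_{k=1}^{2n-1}f_i(k,H^i(k)),
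\]
where the $f_i$ are arbitrary deterministic functions that may depend on $n$ and $N$. This notion differs from additivity over fringe subtrees. The least squares estimator of \cite{AGH} is additive. So is any projection of the paths on a deterministic function, and so is the mean depth of the nodes.

An estimator is \emph{pooled} if it is a function of the counts
\[
A(z)=\#\{i:H^i(k)=x\},\qquad z=(k,x).
\]
An additive estimator with $f_1=\dots=f_N$ is pooled.

\subsection{Weighted least squares}

The Brownian approximation of $\E H(k)$ is $4\sigma^{-1}\sqrt{\theta_k/\pi}$, and \cite{AGH} fits this curve with constant weights. We use the weights $\theta_k^{-2}$ on the window
\[
\mathcal W=\{k:L\le k\wedge(2n-k)\le n/L\},\qquad L=\lceil(N\log n)^6\rceil .
\]
When $\log N=o(\log n)$, the window is nonempty for large $n$. The fitted value of $\sigma^{-1}$ is
\[
\widehat\lambda_*=\frac1N\sum_{i=1}^N\lambda_*[H^i],\qquad
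\lambda_*[H]=\frac{\sqrt\pi}4\,\frac{\sum_{k\in\mathcal W}\theta_k^{-3/2}H(k)}{\sum_{k\in\mathcal W}\theta_k^{-1}} .
\]
Every dyadic scale at either end of the path thus receives about the same weight. The value of $L$ is chosen to keep the proof short, and is not tuned for finite samples.

\subsection{The limiting variance}

Let $b=\sqrt{8/\pi}$ be the mean of $\chi$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbf L^2(\chi)$. For $\rho>1/2$, define
\[
\psi(y)=\frac2{\chi(y)}\int_y^\infty\Big(\frac wb-1\Big)\chi(w)\dd w,\qquad
g_\rho(y)=\frac{1-\rho}2\,\rho^{3/2}\,y\,e^{(1-\rho)y^2/2}.
\]
The function $\psi$ is bounded, since it is $O(y)$ at $0$ and tends to $2/b$ at infinity. Let $R$ be a three-dimensional Bessel process from $0$. The process $X_t=e^{-t/2}R(e^t)$ is stationary with marginal density $\chi$.

\begin{lemma}\label{lem:psi}
\leavevmode
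\begin{enumerate}
\item[(i)] As $T\to\infty$, $T^{-1}\Var\int_0^T(X_t/b)\dd t\to\|\psi\|^2=2\kappa$.
\item[(ii)] We have $\langle\psi,g_\rho\rangle=\rho^{-1/2}-1$. As $\rho$ ranges over any nondegenerate interval in $(1/2,\infty)$, the $g_\rho$ span a dense subspace of $\mathbf L^2(\chi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The diffusion $X$ has generator $f\mapsto(\chi f')'/(2\chi)$, which maps a primitive $\Psi$ of $\psi$ to $1-y/b$. By It\^o's formula, with $\beta$ the driving Brownian motion,
\[
\int_0^T(X_t/b-1)\dd t=\Psi(X_0)-\Psi(X_T)+\int_0^T\psi(X_t)\dd\beta_t .
\]
This proves the convergence in (i).

The variables $X_0$ and $X_t$ are the norms of two standard Gaussian vectors with correlation $s=e^{-t/2}$. Through the representation of the excursion as a Bessel bridge, \cite[Lemma 3.3]{AGH} states that
\[
\E[X_0X_t]=\frac2\pi\Big(3\sqrt{1-s^2}+(2s+1/s)\arcsin s\Big).
\]
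The limit in (i) is therefore $2\int_0^\infty(\E[X_0X_t]/b^2-1)\dd t$, which equals
\[
\int_0^1\Big(3\,\frac{\sqrt{1-s^2}-1}s+2\arcsin s+\frac{\arcsin s-s}{s^2}\Big)\dd s .
\]
The three terms integrate to $3\log2-3$, $\pi-2$ and $1-\pi/2+\log2$. Their sum is $2\kappa$.

For (ii), note that $2g_\rho$ is the derivative of $\sqrt\rho\,\chi(\sqrt\rho\,y)/\chi(y)$. Integration by parts gives
\[
\langle\psi,g_\rho\rangle=\int_0^\infty(y/b-1)\sqrt\rho\,\chi(\sqrt\rho\,y)\dd y=\rho^{-1/2}-1 .
\]
If $f\in\mathbf L^2(\chi)$ is orthogonal to the $g_\rho$, then $\int_0^\infty f(y)y^3e^{-\rho y^2/2}\dd y$ vanishes on an interval. Uniqueness of the Laplace transform gives $f=0$.
\end{proof}

\section{Main results}\label{s:main}

\subsection{Additive estimators}

We begin with the lower bound. It holds at each parameter value, so it also rules out superefficiency.

\begin{theorem}\label{thm:lower}
Let $N=N_n$ be arbitrary. Let $F_n$ be additive estimators such that $\E_qF_n\to\sigma_q^{-1}$ for all $q\in I$. Then, for every $q\in I$,
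\begin{equation}\label{eq:varlow}
\liminf_{n\to\infty}\ N\log n\,\Var_q(\sigma_qF_n)\ge\kappa .
\end{equation}
Moreover, with no assumption on the bias,
\[
\liminf_{n\to\infty}\ N\log n\inf_{F\text{\rm\ additive}}\ \sup_{q\in I}\E_q(\sigma_qF-1)^2\ge\kappa .
\]
\end{theorem}

\begin{proof}
Along a subsequence on which the normalized maximal risk is bounded, the bias tends to $0$. The argument below works along any subsequence, so it suffices to prove \eqref{eq:varlow}.

Put $f=\sum_if_i$, and let $F=\sum_kf(k,H(k))$ be computed from a single tree. Then $\E_qF=\E_qF_n$, and $\Var_qF\le N\Var_qF_n$ by the Cauchy-Schwarz inequality. We may therefore assume $N=1$.

\textbf{Martingale decomposition.} Fix $q$. Let $U_k(x,v)$ be the expectation under $\prob_q$ of $\sum_{j\ge k}f(j,H(j))$, for the chain started from $(x,v)$ at time $k$. At a free site put
\[
D(z)=U_{k+1}(x+1,+)-U_{k+1}(x-1,-).
\]
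The key point is that $D(z)$ does not depend on the incoming direction. For every Harris path, telescoping gives
\[
F-\E_qF=\sum_{z\text{ free}}\one_{H(k)=x}\,D(z)\big(\one_{v_{k+1}=+}-\pi^q_{v_k}(z)\big).
\]
We take the variance under $\prob_q$ and the expectation under $\prob_{q'}$:
\begin{equation}\label{eq:two}
\Var_qF=\sum_{z\text{ free}}D(z)^2\omega_q(z),\qquad
\E_{q'}F-\E_qF=\sum_{z\text{ free}}D(z)\Delta_{q'}(z),
\end{equation}
where $\Delta_{q'}(z)=\sum_vP_{q'}(z,v)(\pi_v^{q'}-\pi_v^q)$.

Fix finitely many $q_j\in I$ and real numbers $c_j$. By \eqref{eq:two},
\begin{equation}\label{eq:CS}
\Big(\sum_jc_j(\E_{q_j}F-\E_qF)\Big)^2\le S_n\Var_qF,\qquad
S_n=\sum_{z\text{ free}}\frac{\big(\sum_jc_j\Delta_{q_j}(z)\big)^2}{\omega_q(z)} .
\end{equation}

\textbf{Evaluation of $S_n$.} Put $p_j=1-q_j$ and $\rho_j=q_j/(p_jr)$. By \eqref{eq:gauss} and \eqref{eq:ratio}, we can take the $q_j$ in a fixed neighborhood of $q$ on which $\rho_j>1/2$ and
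\[
P_{q_j}(z)^2/P_q(z)\le Cx^2\theta^{-3/2}e^{-cx^2/\theta}.
\]
We have $|\Delta_{q_j}|\le P_{q_j}$, and $\omega_q\ge cP_q/(1+x^2/\theta)$ by Lemma \ref{lem:trans}. By \eqref{eq:negl}, the sites that are not good contribute $O(1)$ to $S_n$.

At good sites, integrate \eqref{eq:dpi} between $q$ and $q_j$, and apply \eqref{eq:cancel} at $q_j$. This gives
\[
\Delta_{q_j}(z)=(q-q_j)P_{q_j}(z)\Big(\frac x{2p_j\theta}+O(\delta^2)\Big),\qquad
\omega_q(z)=P_q(z)\big(pq+O(\delta)\big).
\]
Since $x/\theta\le\delta$, the error terms again contribute $O(1)$ by \eqref{eq:negl}. Now $(q-q_j)/p_j=q(1-\rho_j)$. In the regime of \eqref{eq:llt}, it follows that
\[
\Delta_{q_j}(z)=\sqrt{pq/\theta}\,P_q(z)\big(g_{\rho_j}(y)+o(1)\big).
\]
The main terms of $S_n$ are bounded by $C\theta^{-3/2}e^{-cx^2/\theta}$. So \eqref{eq:riemann} gives $S_n=(2\|g\|^2+o(1))\log n$, where $g=\sum_jc_jg_{\rho_j}$.

\textbf{Conclusion.} By Lemma \ref{lem:psi}(ii), $\sigma_q(\E_{q_j}F-\E_qF)\to\rho_j^{-1/2}-1=\langle\psi,g_{\rho_j}\rangle$. For $g\neq0$, \eqref{eq:CS} therefore yields
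\[
\liminf_{n\to\infty}\ \log n\,\Var_q(\sigma_qF)\ge\frac{\langle\psi,g\rangle^2}{2\|g\|^2}.
\]
By the same lemma, $g$ can be taken arbitrarily close to $\psi$. The right side then approaches $\|\psi\|^2/2=\kappa$.
\end{proof}

Weighted least squares attains this bound, and does so for general offspring laws.

\begin{theorem}\label{thm:upper}
Suppose that $\log N=o(\log n)$. Then, uniformly in $\mu\in\mathcal M_K$,
\[
N\log n\;\E(\sigma\widehat\lambda_*-1)^2\le\kappa+o(1).
\]
Consequently, if $\mathcal M_K$ contains $\{\mu_q:q\in I\}$, then
\[
\inf_{F\text{\rm\ additive}}\ \sup_{\mu\in\mathcal M_K}\E(\sigma F-1)^2\sim\frac{2\log2+\pi/4-2}{N\log n}.
\]
\end{theorem}

\begin{proof}
Put $T=\log(n/L^2)$, so that $T\sim\log n$. Let $Y=\sigma\lambda_*[H]-1$. Let $Y^\infty$ be the same expression with $H(k)$ and $H(2n-k)$ replaced by $H^{(1)}(k)$ and $H^{(2)}(k)$ for $k\le n/L$. For these $k$ we have $\theta_k=k(1+O(1/L))$, and $\sum_{k\in\mathcal W}\theta_k^{-1}=2T(1+O(1/L))$.

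Apply Lemma \ref{lem:coupling}. The resulting error in $\mathbf L^2$ is at most $C\sum_{k\ge L}k^{-7/6}=O(L^{-1/6})$. Replacing the sums by integrals costs $O(L^{-1/2})$. Since $\sqrt{2\pi}/4=1/b$, we obtain
\[
\bigg\|Y^\infty-\frac1{2T}\sum_{j=1,2}\int_{\log L}^{\log L+T}\Big(\frac{X^{(j)}_t}b-1\Big)\dd t\bigg\|_{\mathbf L^2}\le CL^{-1/6}\le\frac C{N\log n},
\]
where $X^{(1)},X^{(2)}$ are independent copies of $X$. Thus $|\E Y^\infty|\le C/(N\log n)$, and $\E(Y^\infty)^2\sim\kappa/\log n$ by Lemma \ref{lem:psi}(i).

By Lemma \ref{lem:kesten}, the law of $Y$ has density at most $1+\varepsilon$ with respect to that of $Y^\infty$, where $\varepsilon=C(1/L+n^{-1/2})=o(1/N)$. This density has variance at most $\varepsilon$. Hence
\[
\E Y^2\le(1+\varepsilon)\E(Y^\infty)^2,\qquad(\E Y-\E Y^\infty)^2\le\varepsilon\,\E(Y^\infty)^2 .
\]
The risk of $\widehat\lambda_*$ is at most $\E Y^2/N+(\E Y)^2$, which proves the first claim. The second follows from Theorem \ref{thm:lower}.
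\end{proof}

\subsection{Pooled estimators}

In this subsection $\mu=\mu_q$ with $q\in I$. Put
\[
V=\min\Big(Nn,\ n^{3/2}\sqrt{\log(e+N/\sqrt n)}\Big),\qquad\Phi=V+N\log n .
\]
The order of $\Phi$ is given by \eqref{eq:regimes}. Let $\mathcal V$ be the number of sites with $A(z)\ge1$. Clearly $\mathcal V\le2Nn$. By \eqref{eq:gauss},
\[
\sum_x\min\big(1,NP_q(k,x)\big)\le C\sqrt{\theta\log(e+N/\sqrt\theta)},
\]
and the right side increases with $\theta$. Therefore
\begin{equation}\label{eq:visited}
\E_q\mathcal V\le CV .
\end{equation}

Let $B(z)$ be the number of paths that step up from $z$, and $A_v(z)$ the number that enter $z$ by a step $v$. These numbers are functions of the pooled counts, because
\[
B(k,x)=\sum_{y\ge x+1}A(k+1,y)-\sum_{y\ge x+2}A(k,y).
\]
At a free site, write $B=B_++B_-$ according to the incoming direction. Given all the paths up to time $k$, the $B_v(k,x)$ are independent and binomial with parameters $A_v(k,x)$ and $\pi_v(k,x)$. Only the sum $B$ is observed.

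\begin{proposition}\label{prop:fisher}
Uniformly in $N\ge1$ and $q\in I$, the Fisher information about $\log\sigma$ in the pooled counts is at most $(6+o(1))N\log n+CV$.
\end{proposition}

\begin{proof}
We first work with the parameter $q$. By the description above, the likelihood is the product over free sites of the conditional probabilities of $B(z)$ given $A_\pm(z)$. So the information is $\sum_z\E\,i(z)$, where $i(z)$ is the conditional information in $B(z)$.

\textbf{One site.} Condition on $A_\pm$, with $A\ge1$. Put
\[
\widetilde B_v=B_v-A_v\pi_v,\qquad w_v=A_vs_v,\qquad w=w_++w_-,\qquad l_v=\partial_q\logit\pi_v,
\]
and $\bar l=(w_+l_++w_-l_-)/w$. By \eqref{eq:odds}, $l_--l_+=2/(pq)$. The score of the pair $(B_+,B_-)$ is therefore
\begin{equation}\label{eq:score}
\sum_vl_v\widetilde B_v=\bar l\,(\widetilde B_++\widetilde B_-)-\frac2{pq}\,\frac{w_-\widetilde B_+-w_+\widetilde B_-}w .
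\end{equation}
The score of $B$ is the conditional expectation of \eqref{eq:score} given $B$. The first term on the right is a function of $B$ and is uncorrelated with the second.

For the second term we use the classical identity behind the Mantel-Haenszel estimator:
\[
\E\big[(1-\pi_+)\pi_-B_+(A_--B_-)-\pi_+(1-\pi_-)(A_+-B_+)B_-\ \big|\ B\big]=0 .
\]
It is trivial if $A_+A_-=0$. Otherwise, multiply either product by a function $h(B)$. Its expectation is $w_+w_-\E h(1+B')$, where $B'$ is defined like $B$ with one trial of each type removed. Expanding the identity gives
\[
\E[w_-\widetilde B_+-w_+\widetilde B_-\mid B]=(\pi_--\pi_+)\,\E[\widetilde B_+\widetilde B_-\mid B].
\]
The right side has second moment at most $w_+w_-\le w^2/4$. Hence
\begin{equation}\label{eq:site}
i(z)\le w\,\bar l^{\,2}+(pq)^{-2}.
\end{equation}

\textbf{Averaging over incoming directions.} Put $l^*=\sum_vP_q(z,v)s_vl_v/\omega_q(z)$. Given $A$, the quantity $w(\bar l-l^*)=\sum_vA_vs_v(l_v-l^*)$ is a sum of $A$ i.i.d.\ centered terms, each bounded by $C\max_vs_v$. Also $w\ge A\min_vs_v$ and $s_+\asymp s_-$. Therefore $\E[w(\bar l-l^*)^2\mid A]\le C$. Expanding $\bar l^{\,2}$ around $l^*$ in \eqref{eq:site}, we obtain
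\[
\E\,i(z)\le N\omega_q(z)(l^*)^2+C\,\prob(A(z)\ge1).
\]

\textbf{Summation.} The last terms sum to at most $CV$ by \eqref{eq:visited}. By Lemma \ref{lem:trans}, \eqref{eq:negl} and \eqref{eq:six},
\begin{align*}
\sum_{z\text{ free}}\omega_q(z)(l^*)^2&=\sum_{z\text{ free}}\frac{\big(\sum_vP_q(z,v)\,\partial_q\pi_v\big)^2}{\omega_q(z)}\\
&=\frac1{4p^3q}\sum_zP_q(z)\frac{x^2}{\theta^2}+O(1)=\frac{(6+o(1))\log n}{4p^2q^2}.
\end{align*}
Since $\partial_q\log\sigma_q=1/(2pq)$, the proposition follows.
\end{proof}

Both terms of this bound can be attained.

\begin{theorem}\label{thm:pooled}
Let $N=N_n$ be arbitrary, and let the infima below run over all pooled estimators.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for all large $n$,
\[
\inf_{\widehat\lambda}\,\sup_{q\in I}\prob_q\big(|\sigma_q\widehat\lambda-1|\ge c\,\Phi^{-1/2}\big)\ge\tfrac14 .
\]
\item[(ii)] There are pooled estimators $\widehat\lambda_n$ such that
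\[
\lim_{M\to\infty}\limsup_{n\to\infty}\,\sup_{q\in I}\prob_q\big(|\sigma_q\widehat\lambda_n-1|\ge M\Phi^{-1/2}\big)=0 .
\]
\item[(iii)] If $N\sqrt{\log n}/n^{3/2}\to\infty$, then
\[
\inf_{\widehat\lambda}\,\sup_{q\in I}\E_q(\sigma_q\widehat\lambda-1)^2\sim\frac1{6N\log n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Lower bounds.} By Proposition \ref{prop:fisher}, the Hellinger distance between the laws of the counts under $q$ and $q'$ is at most $C|q-q'|\sqrt\Phi$. If $|q-q'|$ is a small multiple of $\Phi^{-1/2}$, their total variation distance is at most $1/2$. The two-point testing bound gives (i).

Under the assumption of (iii), $V=o(N\log n)$. The van Trees inequality \cite{GL} bounds the Bayes quadratic risk from below by the inverse of the sum of the mean Fisher information and the information of the prior. Apply it to $\sigma^{-1}$, with a fixed smooth prior of finite information supported in an interval $[\lambda_0,(1+\varepsilon)\lambda_0]$ of admissible values. The maximal relative risk is then at least $(1+\varepsilon)^{-2}/((6+o(1))N\log n)$. Letting $\varepsilon\to0$ gives the lower bound in (iii).

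\textbf{Estimating equations.} Let $\varphi(z)$ be weights that vanish outside the good sites and depend only on the counts up to time $k$. For $t\in I$, set
\[
G(t)=\sum_z\varphi(z)\Big(B(z)-\sum_vA_v(z)\pi_v^t(z)\Big).
\]
Let $\widehat q$ minimize $|G|$ on $I$, and put $\widehat\lambda_n=1/\sigma_{\widehat q}$. Under $\prob_q$, the terms of $G(q)$ are centered and orthogonal. By \eqref{eq:dpi}, uniformly in $t\in I$,
\begin{equation}\label{eq:Gprime}
G'(t)=\sum_z\varphi(z)\sum_vA_v(z)\big(\zeta_v+O(\delta^2)\big).
\end{equation}
If $\inf_IG'>0$, then $G(\widehat q)$ lies between $0$ and $G(q)$, so that
\begin{equation}\label{eq:root}
|\widehat q-q|\le|G(q)|/\inf_IG' .
\end{equation}
We choose the weights according to the dominant term of $\Phi$.

\textbf{First case: $V\ge N\log n$.} Then $N\le n^2$ for large $n$. Let $\mathcal G$ be the set of sites with $n/2\le k\le3n/2$ and $n^{1/4}\le x\le n^{3/4}$. For large $n$, these sites and their neighbors are good. Put $A'(z)=A(k-1,x-1)+A(k-1,x+1)$, so that $A'(z)\ge A(z)$. For $z\in\mathcal G$ with $A'(z)\ge1$, set
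\[
\varphi(z)=\frac{\operatorname{sign}(A_+-A_-)}{\sqrt{A'}},\qquad Y(z)=\frac{|A_+-A_-|}{\sqrt{A'}} .
\]
Set both to $0$ elsewhere. Then $\E G(q)^2\le\E\mathcal V\le CV$, and \eqref{eq:Gprime} gives
\[
\inf_IG'\ge\sum_{z\in\mathcal G}Y(z)-C\sum_{z\in\mathcal G}\delta\sqrt{A(z)} .
\]
By \eqref{eq:gauss}, $\E\sum_{\mathcal G}\delta^2A\le CN$. By the Cauchy-Schwarz inequality and \eqref{eq:visited}, the last sum in the display has mean at most $C\sqrt{NV}=o(V)$.

Given the paths up to time $k-1$, $A_+-A_-$ is a sum of $A'$ independent variables. Each takes two consecutive integer values, with probabilities bounded below. So this sum has variance of order $A'$ and fourth central moment at most $C(A')^2$. When $A'\ge1$, H\"older's inequality and the bound $\E|S|\ge\frac12\E|S-\E S|$ show that $Y(z)$ has conditional mean at least $c$. Its conditional variance is at most $1$. Moreover, $Y(k,x)$ and $Y(k,x')$ are conditionally independent when $|x-x'|>2$.

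It follows that $\sum Y(z)$ differs from the sum of the conditional means by a martingale of variance at most $C\,\E\mathcal V\le CV$. Let $\mathcal V'$ be the number of visited sites in $\mathcal G$. We have shown that
\[
\inf_IG'\ge c\,\mathcal V'-\mathcal E,\qquad\text{with }\E|\mathcal E|=o(V).
\]

It remains to bound $\mathcal V'$ from below. We have $\E\mathcal V'\ge\frac12\sum_{\mathcal G}\min(1,NP_q(z))$, and $P_q(z)\ge cn^{-1/2}e^{-Cx^2/n}$ for $z\in\mathcal G$ with $x\ge\sqrt n$. The sites with $\sqrt n\le x\le2\sqrt n$ contribute at least $c\min(Nn,n^{3/2})$. When $N/\sqrt n$ is large, $NP_q(z)\ge1$ for $\sqrt n\le x\le c\sqrt{n\log(N/\sqrt n)}$, and these heights are allowed in $\mathcal G$ because $N\le n^2$. Hence $\E\mathcal V'\ge cV$.

Removing one path lowers $\mathcal V'$ by at most $2n$, and these decrements sum to at most $\mathcal V'$. The Efron-Stein inequality gives $\Var\mathcal V'\le2n\,\E\mathcal V'$, so
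\[
\prob(\mathcal V'<cV/2)\le Cn/V\le C/\min(N,\sqrt n).
\]
Given $\varepsilon>0$, this is below $\varepsilon$ for $N\ge N_0(\varepsilon)$ and $n$ large. For $N<N_0$, \eqref{eq:gauss} and Markov's inequality show that the first path alone visits at least $n/2\ge V/(2N_0)$ sites of $\mathcal G$, with probability tending to $1$. In both situations, $\inf_IG'\ge c_\varepsilon V$ with probability at least $1-\varepsilon-o(1)$. With \eqref{eq:root}, this proves (ii) in the first case.

\textbf{Second case: $V<N\log n$.} Then $V\ge n^{3/2}$, so $N\ge n^{5/4}$ for large $n$. Take $\varphi(z)=x/\theta$ at good sites. Now $G(q)$ is a sum of $N$ i.i.d.\ centered terms, one for each path. By \eqref{eq:dpi}, \eqref{eq:negl} and \eqref{eq:six}, each has variance
\[
\sum_{z\text{ good}}\omega_q(z)\,x^2/\theta^2=(6p^2+o(1))\log n .
\]
By \eqref{eq:Gprime}, $\inf_IG'$ is at least a sum of $N$ independent copies of
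\[
\Xi=\sum_{z\text{ good}}\one_{H(k)=x}\,\frac x\theta\,(\zeta_{v_k}-C\delta^2).
\]
By \eqref{eq:cancel}, \eqref{eq:negl} and \eqref{eq:six}, $\E\,\Xi=(3/q+o(1))\log n$.

Both kinds of terms are bounded by $C\sum_kH(k)/\theta_k$, whose $\mathbf L^{20}$ norm is $O(\sqrt n)$ by \eqref{eq:gauss}. By Rosenthal's inequality, either sum deviates from its mean by more than $N$ with probability at most $C(n/N)^{10}\le CN^{-2}$. Outside these events, \eqref{eq:root} gives
\[
|\widehat q-q|\le\frac{(q/3+o(1))\,|G(q)|}{N\log n}=O(1/\log n).
\]
Since $\partial_q\log\sigma_q=1/(2pq)$ and $\widehat\lambda_n$ is bounded,
\[
\E_q(\sigma_q\widehat\lambda_n-1)^2\le\frac{1+o(1)}{4p^2q^2}\cdot\frac{q^2}9\cdot\frac{6p^2}{N\log n}+\frac C{N^2}=\frac{1+o(1)}{6N\log n}.
\]
This proves (ii) in the second case, and the upper bound in (iii).
\end{proof}

\begin{remark}
The information about $q$ in the complete data is $N\sum_{z,v}P_q(z,v)(\partial_q\pi_v)^2/s_v$, where the sum runs over free sites. It is of order $Nn$ by Lemma \ref{lem:trans}. The total number of leaves is sufficient, and it is a sum of functions of three consecutive values of each path. The loss in Theorems \ref{thm:lower} and \ref{thm:pooled} thus comes from forgetting which incoming step goes with which outgoing step.
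\end{remark}

\begin{remark}
Our minimax lower bounds apply to every class of offspring laws that contains $\{\mu_q:q\in I\}$. We do not prove them for smaller models that exclude these laws, such as the binary family simulated in \cite{AGH}. Theorem \ref{thm:upper} does cover each law of that family with $0<\sigma<1$. The estimators of Theorem \ref{thm:pooled} use the linear-fractional form of $\mu$.
\end{remark}

\end{document}
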